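# TREE PARTITIONING BETWEEN THE MIN-SUM AND MIN-MAX CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract** A tree with $k$ prescribed sinks is to be divided into connected parts, one for each sink, and the cost of a part is given by an oracle. For monotone costs, minimizing the largest cost is known to be polynomial, while minimizing the total cost is NP-hard. We study the $\ell_p$ norm of the costs for every fixed real $p\ge1$. The best approximation ratio attainable in randomized polynomial time is $\Theta((k/\log k)^{1/p})$ for monotone costs. For monotone subadditive costs, which include evacuation times in dynamic networks, it lies between $\Omega((k/\log k)^{1/(p+2)})$ and $O(k^{1/(p+2)})$. For monotone submodular costs it is $\Theta((\log k/\log\log k)^{1-1/p})$. In this last class the sum and the maximum can both be minimized exactly, yet no norm with $1<p<\infty$ admits a constant ratio. The lower bounds count oracle calls and need no complexity assumption.

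**Keywords:** Combinatorial optimization, approximation algorithm, tree partitioning, submodular function, subadditive function, oracle complexity

## 1. Introduction

We study the min-norm tree partitioning problem. An instance consists of a tree $T=(V,E)$ on $n$ vertices, a set $S\subseteq V$ of $k$ sinks, and an oracle for a nonnegative cost function $C$. The task is to divide $V$ into connected sets $V_1,\dots,V_k$, each with exactly one sink, so as to minimize $(\sum_i C(V_i)^p)^{1/p}$. Mamada, Uno, Makino and Fujishige [10] treated the two ends of this scale for monotone costs. They solved the min-max problem ($p=\infty$) in polynomial time and proved that the min-sum problem ($p=1$) is NP-hard. We ask how much of the tractability of the maximum survives at finite $p$.

An optimal min-max partition is a $k^{1/p}$-approximation, and we know of no better earlier guarantee for general monotone or subadditive costs. We prove the following bounds for every fixed $p\ge1$. The upper bounds are attained in polynomial time. The lower bounds hold for all randomized algorithms that evaluate $C$ polynomially many times.

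| Cost function | Upper bound | Lower bound |
|---|---|---|
| monotone | $O((k/\log k)^{1/p})$ | $\Omega((k/\log k)^{1/p})$ |
| monotone subadditive | $O(k^{1/(p+2)})$, randomized | $\Omega((k/\log k)^{1/(p+2)})$ |
| monotone submodular | $O((\log k/\log\log k)^{1-1/p})$, exact for $p=1$ | $\Omega((\log k/\log\log k)^{1-1/p})$ |

For the min-sum problem, the three ratios are thus $\Theta(k/\log k)$, $k^{1/3}$ up to a logarithmic factor, and $1$. In the last row the difficulty lies strictly between the two ends. For example, the ratio for the Euclidean norm is $\Theta(\sqrt{\log k/\log\log k})$.

The motivating cost in [10] is the time needed to evacuate a part through its sink. The maximum of these times takes account of only one exit, whereas a finite $p$ takes account of all of them. Evacuation time is monotone and subadditive, so the upper bound of the second row applies to it.

Tree partitioning with general cost functions goes back to Becker and Perl [4]. Chen and Golin [5] obtained faster min-max algorithms for small $k$ under a further assumption on the cost, and also treated sinks that are not prescribed. Atalig et al. [2] recently studied min-max partitioning with cut costs, by a dynamic program that solves one local problem at each vertex. For the min-sum criterion, dynamic programming over subtrees appears in Bárány, Edmonds and Wolsey [3]. Apollonio et al. [1] solved the case of additive costs with prescribed centers through a sequence of closure problems. Our exact algorithm for $p=1$ is a direct extension of their approach. In the other subadditive and submodular cases the local problem can only be approximated, and its errors accumulate along the tree. The main work is to control this accumulation and, for submodular costs, to show that it is unavoidable. Our lower bounds use the hidden-set method, in the form given by Svitkina and Fleischer [14].

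Section 2 gives the definitions and a recurrence. Sections 3, 4 and 5 present the algorithms for the three classes. Section 6 proves the lower bounds, and Section 7 lists what remains open.

## 2. Min-norm Tree Partitioning Problem

A *region* is a set $W\subseteq V$ that induces a connected subgraph and contains exactly one sink. The cost function $C$ assigns a nonnegative real to each region. Regions with a common sink are closed under union and intersection. We call $C$

- *monotone* if $C(X)\le C(Y)$ whenever $X\subseteq Y$,
- *subadditive* if $C(X\cup Y)\le C(X)+C(Y)$,
- *submodular* if $C(X\cup Y)+C(X\cap Y)\le C(X)+C(Y)$,

where $X,Y$ range over regions with a common sink. Every submodular cost is subadditive.

A partition of $V$ into regions is *feasible*. Its *value* is $\sum_iC(V_i)^p$, and its *norm* is the $p$-th root of its value. An algorithm has *ratio* $\rho$ if, with probability at least $2/3$, it returns a feasible partition whose norm is at most $\rho$ times the minimum. Oracle calls and operations on reals, including powers, take unit time. Hidden constants may depend on $p$, and we assume $k\ge3$.

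We use the following result.

**Theorem 2.1** ([10, Theorem 4.1]) *If $C$ is monotone, a feasible partition minimizing $\max_iC(V_i)$ can be found in polynomial time.*

In [10] the cost is defined on all sets with one sink. To apply the theorem, give such a set the cost of its component containing the sink.

**Lemma 2.2** *Let $C$ be monotone and put $M=(k+1)^{p+1}$. At the price of a factor $2$ in the ratio, we may assume that $C\ge1$ and that the minimum value is at most $M$. The reduction preserves monotonicity, subadditivity and submodularity.*

**Proof.** Let $c$ be the optimal min-max cost. If $c=0$, the partition of Theorem 2.1 is optimal. Otherwise, replace $C$ by $(k/c)C+1$. Every feasible partition has norm at least $k$ under $(k/c)C$, and the all-one vector has norm at most $k$. Adding $1$ therefore increases every norm by a factor of at most $2$. The min-max partition now has value at most $k(k+1)^p$. □

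We make this assumption in Sections 3–5, except in Proposition 5.1.

Root $T$ at any vertex. Let $V_v$ consist of $v$ and its descendants, and put $k_v=|S\cap V_v|$. For $W\subseteq V$, let $\partial W$ be the set of vertices outside $W$ whose parent is in $W$. If $W$ is connected and $v\in W\subseteq V_v$, then $V_v\setminus W$ is the disjoint union of the sets $V_w$ $(w\in\partial W)$. For a function $h$ on vertices, we write $h(X)=\sum_{w\in X}h(w)$.

For $s\in S\cap V_v$, let $\mathcal L(v,s)$ be the family of regions $W$ such that $v,s\in W\subseteq V_v$ and $k_w\ge1$ for all $w\in\partial W$. When $k_v\ge1$, let $F^*(v)$ be the minimum value of a partition of $V_v$ into regions. Considering the part that contains $v$, we obtain

$$F^*(v)=\min_{s\in S\cap V_v}\ \min_{W\in\mathcal L(v,s)}\{C(W)^p+F^*(\partial W)\}.\tag{2.1}$$

The algorithms of Sections 4 and 5 visit the vertices with $k_v\ge1$ from the leaves upward. At $v$ they build a list of *candidates* in $\bigcup_s\mathcal L(v,s)$, always including one arbitrary member of this union. They then set

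$$F(v)=\min\{C(W)^p+F(\partial W)\mid W\text{ is a candidate}\}.\tag{2.2}$$

Thus $F(v)$ is the value of an actual partition of $V_v$, which can be recovered by backtracking.

Call $v$ *relevant* if $k_v\ge1$ and $F^*(v)\le M$. The root is relevant. If $v$ is relevant and $W^*$ attains (2.1), then every vertex of $\partial W^*$ is relevant.

Given an integer $D\ge2$, a vertex $w\in V_v$ is *heavy* (for $v$) if $k_w>k_v/D$, and *light* otherwise. For $W\in\mathcal L(v,s)$, we denote the heavy and light parts of $\partial W$ by $\partial^hW$ and $\partial^lW$. Note that $|\partial^hW|<D$.

## 3. Monotone Cost Functions

Here it suffices to divide the sinks into groups and to guess one cost bound for each group. Grouping is a familiar way to save a logarithmic factor (see, e.g., [6]).

**Theorem 3.1** *For monotone costs, ratio $O((k/\log k)^{1/p})$ can be attained in deterministic polynomial time.*

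**Proof.** Let $d=\lceil\log_2k\rceil$, and split $S$ into groups $S_1,\dots,S_d$ of size at most $\lceil k/d\rceil$. Enumerate the powers of two $t\in[1,2M]$ and the positive integer vectors $(j_1,\dots,j_d)$ with sum at most $2d$. There are at most $4^d\le4k^2$ such vectors. For each choice, put $\lambda_s=(j_it/d)^{1/p}$ for $s\in S_i$, and apply Theorem 2.1 to the cost $C(W)/\lambda_s$, where $s$ is the sink of $W$. Return the best partition found.

Let $\{W_s^*\}_{s\in S}$ be an optimal partition, of value $Z$. Take $Z\le t<2Z$ and $j_i=\lceil (d/t)\max_{s\in S_i}C(W^*_s)^p\rceil$. These integers are positive and sum to at most $2d$, and $C(W_s^*)\le\lambda_s$ for all $s$. The partition computed for this choice satisfies the same bounds. Its value is therefore at most $\sum_s\lambda_s^p\le2t\lceil k/d\rceil\le4\lceil k/d\rceil Z$. □

## 4. Subadditive Cost Functions

In this section $C$ is monotone and subadditive. We first show that the Shapley value [13] overcharges a coalition of $m$ players by a factor of only $O(\sqrt m)$. The proof combines Owen's integral formula with the classical bound on the total influence of a monotone function (see [11]).

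**Lemma 4.1** *Let $f:2^{\{1,\dots,N\}}\to\mathbf R_+$ be monotone and subadditive. Insert the elements in uniformly random order, and let $\phi_i$ be the increase of $f$ when $i$ is inserted. Then, for every $I\subseteq\{1,\dots,N\}$,*

$$\mathbf E\sum_{i\in I}\phi_i\le\frac\pi2\sqrt{|I|}\,f(I).$$

**Proof.** Generate the order by independent uniform times in $[0,1]$. Let $Y_x$ contain each element independently with probability $x$, and let $[\cdot]$ denote an indicator. Conditioning on the time of $i$ gives

$$\mathbf E\phi_i=\int_0^1\mathbf E\big(f(Y_x\cup\{i\})-f(Y_x\setminus\{i\})\big)\,dx=\int_0^1\frac{\mathbf E\big(f(Y_x)([i\in Y_x]-x)\big)}{x(1-x)}\,dx .$$

Put $\xi_x=|Y_x\cap I|-x|I|$. This variable has mean zero and is independent of $Y_x\setminus I$. Also $0\le f(Y_x)-f(Y_x\setminus I)\le f(I)$. Hence

$$\mathbf E(f(Y_x)\xi_x)=\mathbf E\Big(\big(f(Y_x)-f(Y_x\setminus I)-\tfrac12f(I)\big)\xi_x\Big)\le\tfrac12f(I)\sqrt{|I|x(1-x)}.$$

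Sum the integral formula over $i\in I$ and use $\int_0^1dx/\sqrt{x(1-x)}=\pi$. □

We use this lemma to approximate the following local problem. We are given $v$, a sink $s\in V_v$, a positive integer $r$, and nonnegative integer weights $\omega$ on $V_v\setminus\{v\}$. We seek an inexpensive region $W$ with $v,s\in W\subseteq V_v$ and $\omega(\partial W)\le r$.

Let $P_u$ be the vertex set of the path from $v$ to $u$, and write $P=P_s$. We may assume that $P$ is a region, since otherwise there is no solution. Put

$$U=\{w\in V_v\setminus P\mid\omega(w)\ge1\},\qquad\Gamma=\Big\{z\in\mathbf R_+^U\ \Big|\ \sum_{w\in U}\omega(w)z(w)\le r\Big\}.$$

We extend each $z\in\Gamma$ by $0$ on $P$ and by $1$ on $V_v\setminus(P\cup U)$. Inner products and norms refer only to the coordinates in $U$. The algorithm rounds the fractional boundary $z$, and uses marginal costs to move $z$ toward the boundary of an optimal region.

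**Algorithm PRUNE**

**Step 1:** Set $z:=0\in\Gamma$.

**Step 2:** Repeat the following round $32nr$ times.

- **(2-1)** Among the sets $W_\theta=\{u\in V_v\mid z(P_u)<\theta\}$ with $0<\theta\le1/4$, choose $W$ minimizing $\omega(\partial W)$.
- **(2-2)** If $W$ contains a sink $s'\ne s$, let $g$ be the indicator vector of $P_{s'}\cap U$ and go to (2-5).
- **(2-3)** Record $W$. List its vertices in depth-first preorder. Cut the list greedily into blocks $B_1,\dots,B_N$, each as long as possible subject to the sum of $z$ over its vertices other than the first being at most $1/4$. Put $X_i=P\cup\bigcup_{u\in B_i}P_u$.
- **(2-4)** Draw $\phi_1,\dots,\phi_N$ as in Lemma 4.1 for $f(J)=C(P\cup\bigcup_{i\in J}X_i)$. Put $\Delta=C(W)-C(P)$ and $g(w)=\sum_{i:w\in X_i}\phi_i/\Delta$ for $w\in U$. If $\Delta=0$, put $g=0$.
- **(2-5)** Replace $z$ by the Euclidean projection of $z+g/(4n)$ onto $\Gamma$.

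**Step 3:** Output a recorded set of least cost, if there is one. □

There are at most $n$ distinct sets $W_\theta$, and projection onto $\Gamma$ requires only sorting. The running time is thus polynomial in $n$ and $r$.

**Lemma 4.2** *In every round, $W$ is connected, $P\subseteq W\subseteq P\cup U$, and $\omega(\partial W)\le4r$. If (2-3) is reached, then $N\le4r$, the sets $X_i$ are regions with union $W$, and $z(X_i)<1/2$ for all $i$.*

**Proof.** Connectivity and the two inclusions follow from the definition of $W_\theta$. A vertex $w$ lies in $\partial W_\theta$ exactly when $z(P_w)-z(w)<\theta\le z(P_w)$. For uniform $\theta\in(0,1/4]$, this has probability at most $4z(w)$. Vertices outside $P\cup U$ have weight zero, so the average of $\omega(\partial W_\theta)$ is at most $4r$.

For $i<N$, remove the first vertex from $B_i$ and add the first vertex of $B_{i+1}$. The resulting sets are disjoint, and each has $z$-sum greater than $1/4$. Since $z(W)\le r$, we get $N\le4r$.

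Let $u$ be the first vertex of $B_i$. An ancestor of a vertex of $B_i$ either belongs to $B_i$ or is an ancestor of $u$, because descendants form an interval in preorder. Hence $X_i=P\cup P_u\cup B_i$ and $z(X_i)\le z(P_u)+1/4<1/2$. Each $X_i$ is a connected subset of $W$ containing $s$, and the blocks cover $W$. □

**Lemma 4.3** *Suppose that a region $W^*$ satisfies $v,s\in W^*\subseteq V_v$ and $\omega(\partial W^*)\le r$. With probability at least $1/2$, PRUNE outputs a region $W$ with $\omega(\partial W)\le4r$ and $C(W)\le14\sqrt r\,C(W^*)$.*

**Proof.** Put $A=C(W^*)$, and let $z^*\in\Gamma$ be the indicator vector of $\partial W^*\cap U$. We use the following observation: a connected set $X$ with $v\in X\subseteq P\cup U$ and $X\not\subseteq W^*$ meets $\partial W^*\cap U$. Indeed, it meets $\partial W^*$, and $P\subseteq W^*$.

Call a round *bad* unless it records a set of cost at most $14\sqrt rA$. Whether a round is bad is determined by $z$ at its start. We claim that in a bad round, conditionally on the past,

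$$\mathbf E\langle g,z^*-z\rangle\ge1/4.\tag{4.1}$$

If $g$ comes from (2-2), then $\langle g,z\rangle=z(P_{s'})<1/4$, while $\langle g,z^*\rangle\ge1$ by the observation.

Otherwise $\Delta>13\sqrt rA\ge4\pi\sqrt rA$. The $\phi_i$ are nonnegative and sum to $\Delta$, so $\langle g,z\rangle=\sum_i\phi_iz(X_i)/\Delta\le1/2$. Let $I=\{i\mid X_i\subseteq W^*\}$. Then $f(I)\le A$ and $|I|\le4r$. By the observation and Lemma 4.1,

$$\mathbf E\langle g,z^*\rangle\ge1-\frac1\Delta\mathbf E\sum_{i\in I}\phi_i\ge1-\frac{\pi\sqrt rA}\Delta\ge\frac34.$$

This proves (4.1).

The entries of $g$ lie in $[0,1]$, so $\|g\|^2\le n$. Projection onto $\Gamma$ does not increase the distance to $z^*$. A bad round therefore decreases $\|z-z^*\|^2$ in expectation by at least

$$2\cdot\frac1{4n}\cdot\frac14-\frac n{16n^2}=\frac1{16n}.$$

Initially $\|z-z^*\|^2\le r$. Hence the initial run of bad rounds has expected length at most $16nr$. By Markov's inequality, all $32nr$ rounds are bad with probability at most $1/2$. □

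**Theorem 4.4** *For monotone subadditive costs, ratio $O(k^{1/(p+2)})$ can be attained in randomized polynomial time.*

**Proof.** Fix the constants $\gamma=p/(p+2)$, $D=\lceil64^{1/\gamma}\rceil$ and $K=2\cdot60^p$. At a vertex $v$, put $r=2\lceil8k_v^{1-\gamma}\rceil\le18k_v^{1-\gamma}$. Enumerate all $s\in S\cap V_v$, all $H\subseteq V_v\setminus\{v\}$ with $|H|<D$, and all powers of two $t\in[1,2M]$. For each choice, put $\tau=Kk_v^\gamma t/8$ and

$$\omega(w)=\begin{cases}4r+1&\text{if }k_w=0,\\0&\text{if }k_w\ge1,\text{ and }w\in H\text{ or }F(w)\le\tau k_w/k_v,\\\lceil4rF(w)/\tau\rceil&\text{otherwise.}\end{cases}$$

Run PRUNE $2n$ times and take its outputs as candidates. They belong to $\mathcal L(v,s)$ because $\omega(\partial W)\le4r$. The total time is polynomial.

We show by induction that every relevant $v$ satisfies

$$F(v)\le Kk_v^\gamma F^*(v),\tag{4.2}$$

where each step fails with conditional probability at most $4^{-n}$. Let $s,W^*$ attain (2.1). Consider the choice

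$$H=\partial^hW^*,\qquad Z\le t<2Z,\qquad\text{where }Z=C(W^*)^p+F^*(\partial^lW^*)\in[1,M].$$

By induction, $F(\partial^lW^*)\le K(k_v/D)^\gamma t\le\tau/8$. If $w\in\partial^lW^*$ has positive weight, then

$$\tau k_w/k_v<F(w)\le Kk_wF^*(w),$$

so $F^*(w)>t/(8k_v^{1-\gamma})$. There are therefore at most $8k_v^{1-\gamma}\le r/2$ such vertices. It follows that $\omega(\partial W^*)\le(4r/\tau)(\tau/8)+r/2=r$.

By Lemma 4.3, with probability at least $1-4^{-n}$ some candidate $W$ has $C(W)\le60k_v^{(1-\gamma)/2}C(W^*)$. Since $(1-\gamma)p/2=\gamma$, this gives $C(W)^p\le Kk_v^\gamma Z/2$.

The vertices of $\partial W\setminus H$ of weight zero contribute at most $\tau$ to $F(\partial W)$, since their subtrees are disjoint. Those of positive weight contribute at most $(\tau/4r)\,\omega(\partial W)\le\tau$. Using $2\tau\le Kk_v^\gamma Z/2$ and the induction hypothesis on $H$, we obtain

$$F(v)\le\tfrac12Kk_v^\gamma Z+2\tau+F(H)\le Kk_v^\gamma\big(Z+F^*(H)\big)=Kk_v^\gamma F^*(v).$$

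Thus (4.2) holds at the root with probability at least $1-n4^{-n}\ge3/4$. Taking $p$-th roots completes the proof. □

In the evacuation problem of [10], $C(W)$ is the least time in which the supplies of $W$ can be sent to its sink within $W$. This cost is monotone and can be evaluated in polynomial time (see [10, Section 3]). It is also subadditive: supplies may wait, so we can evacuate $X$ first and the remaining supplies of $Y$ afterwards.

**Corollary 4.5** *In a dynamic tree network with $k$ sinks, the $\ell_p$ norm of the sinks' completion times can be minimized over feasible partitions with ratio $O(k^{1/(p+2)})$ in randomized polynomial time.*

## 5. Submodular Cost Functions

Call a family of sets a *ring family* if it is given by conditions of the forms "$u\in W$", "$u\notin W$" and "$u\in W\Rightarrow u'\in W$". Emptiness of such a family is easy to test, and an oracle submodular function can be minimized over it in strongly polynomial time [8, 12].

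The family $\mathcal L(v,s)$ is a ring family. We require $v$ and $s$, exclude the other sinks, let each vertex other than $v$ imply its parent, and let each vertex imply its children $w$ with $k_w=0$. On this family,

$$[w\in\partial W]=[\operatorname{parent}(w)\in W]-[w\in W]\qquad(w\in V_v\setminus\{v\}).$$

Consequently $F^*(\partial W)$, $F(\partial W)$ and $F(\partial^lW)$ are modular functions of $W$. For $p=1$, each inner minimum in (2.1) is a submodular minimization, which gives the following extension of [1].

**Proposition 5.1** *For submodular costs, monotone or not, the min-sum problem can be solved exactly in polynomial time.*

From now on $p>1$, and $C$ is monotone and submodular. We replace $C(W)^p$ by a multiple of $C(W)$, in the spirit of Lagrangian bicriteria algorithms [7]. This inflates the cost of the subtrees below $W$. The inflation must be confined to light subtrees, so that it occurs only about $\log_Dk$ times along any path. Put

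$$D=\lceil\sqrt{\log_2k}\,\rceil+1,\qquad L=\lfloor\log_Dk\rfloor+1,\qquad K=(6^pL)^{p-1}.$$

Fix $v$ and $s$ with $\mathcal L(v,s)\neq\emptyset$, and suppose that $F$ has been computed below $v$. Define

$$\Psi(W)=KC(W)^p+(1+1/L)F(\partial^lW)+F(\partial^hW).$$

For the analysis, let $W^\circ$ minimize $\Psi$ over $\mathcal L(v,s)$, and write $A=C(W^\circ)$ and $B=F(\partial^lW^\circ)$.

The heavy vertices form a tree rooted at $v$ with fewer than $D$ leaves. At each vertex with two or more heavy children, delete the edges to these children. This leaves fewer than $2D$ vertical paths, which we call *segments*. If a segment has top vertex $a$ and contains $w$, then every heavy vertex of $V_a$ is an ancestor or a descendant of $w$. Hence, if $w\in\partial W$, it is the only heavy vertex of $\partial W\cap V_a$.

For $t>0$, call a heavy vertex $w\ne v$ *promising* if some $X\in\mathcal L(v,s)$ satisfies

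$$w\in\partial X,\qquad t^{p-1}C(X)+F(\partial^lX)\le2t^p.\tag{5.1}$$

One submodular minimization decides this. For a segment $Q$ containing a promising vertex, let $\mu_Q$ be the least value of $F$ on its promising vertices. The next lemma confines the contribution of each segment to a short interval, however long the segment is.

**Lemma 5.2** *Suppose $A^p+B\le t^p$. If $w^\circ\in\partial W^\circ$ lies on a segment $Q$, then $w^\circ$ is promising and*

$$\mu_Q\le F(w^\circ)\le\mu_Q+(3^pK+6)t^p.$$

**Proof.** The set $W^\circ$ satisfies (5.1) for $w^\circ$, which gives the first two assertions. Take a promising $w\in Q$ with $F(w)=\mu_Q$, and a set $X$ satisfying (5.1) for it. Let $a$ be the top of $Q$, and put

$$W'=(W^\circ\setminus V_a)\cup(X\cap V_a).$$

Either $a=v$ and $W'=X$, or the parent of $a$ belongs to both $W^\circ$ and $X$. In both cases $W'\in\mathcal L(v,s)$ and $\partial W'=(\partial W^\circ\setminus V_a)\cup(\partial X\cap V_a)$. In particular, $\partial^hW'$ arises from $\partial^hW^\circ$ by replacing $w^\circ$ with $w$. Moreover,

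$$C(W')\le C(W^\circ\cup X)\le A+C(X)\le3t,\qquad F(\partial^lW')\le B+2t^p\le3t^p.$$

Therefore

$$F(\partial^hW^\circ)\le\Psi(W^\circ)\le\Psi(W')\le(3^pK+6)t^p+F(\partial^hW^\circ)-F(w^\circ)+\mu_Q.\qquad\square$$

**Algorithm LINEARIZE**

For each power of two $t\in[1,6KM]$, do the following.

**Step 1:** Find the promising vertices and the numbers $\mu_Q$.

**Step 2:** Enumerate all ways of selecting some segments that contain promising vertices, and of assigning to each selected segment $Q$ a number
$$\beta_Q=\mu_Q+it^p/D,\qquad i\in\mathbf Z,\quad 0\le i\le D(3^pK+6).$$

**Step 3:** For each such choice, let $\mathcal L'$ consist of the sets $W\in\mathcal L(v,s)$ such that, for every selected $Q$, some $w\in Q\cap\partial W$ has $F(w)\ge\beta_Q$. If $\mathcal L'\ne\emptyset$, take as a candidate a minimizer over $\mathcal L'$ of
$$(3t)^{p-1}C(W)+F(\partial W).\qquad\square$$

The family $\mathcal L'$ is a ring family. For a selected $Q$, we require the parent of its top vertex (unless the top is $v$) and exclude its bottom vertex. We also let $\operatorname{parent}(w)$ imply $w$ for each $w\in Q\setminus\{v\}$ with $F(w)<\beta_Q$. The number of choices in Step 2 is at most

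$$(D(3^pK+6)+2)^{2D}=2^{O(\sqrt{\log k}\,\log\log k)}=k^{o(1)}.$$

Hence LINEARIZE runs in polynomial time.

**Lemma 5.3** *If $\Psi(W^\circ)\le3KM$, then some candidate $W$ satisfies $C(W)^p+F(\partial W)\le\Psi(W^\circ)$.*

**Proof.** Put $u=(A^p+B)^{1/p}$. Then $1\le u\le3KM$, so the algorithm tries a value $t$ with $u\le t<2u$. Select the segments that meet $\partial W^\circ$. By Lemma 5.2, on each of them we may choose $\beta_Q$ with $F(w^\circ)-t^p/D\le\beta_Q\le F(w^\circ)$, where $w^\circ$ is the vertex of $Q\cap\partial W^\circ$. Put $\beta=\sum_Q\beta_Q$.

Then $W^\circ\in\mathcal L'$ and $F(\partial^hW^\circ)\le\beta+t^p$. Every $W\in\mathcal L'$ has $F(\partial W)\ge\beta$. The candidate $W$ for this choice satisfies

$$(3t)^{p-1}C(W)+F(\partial W)\le(3t)^{p-1}A+B+F(\partial^hW^\circ).\tag{5.2}$$

Subtracting $\beta$, we find $(3t)^{p-1}C(W)\le(3t)^{p-1}t+2t^p$, and so $C(W)\le3t$. Thus the left side of (5.2) is at least $C(W)^p+F(\partial W)$.

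Since $3t<6u$, it remains to show that

$$(6u)^{p-1}A\le KA^p+B/L.$$

If $6^{p-1}A\le u/L$, the left side is at most $u^p/L=(A^p+B)/L$. Otherwise $6u<6^pLA$, and the left side is at most $KA^p$. □

**Theorem 5.4** *For monotone submodular costs, ratio $O((\log k/\log\log k)^{1-1/p})$ can be attained in deterministic polynomial time.*

**Proof.** The case $p=1$ is Proposition 5.1. For $p>1$, use LINEARIZE for all $v$ and $s$ in (2.2). We prove by induction that every relevant $v$ satisfies

$$F(v)\le K(1+1/L)^{\lfloor\log_Dk_v\rfloor}F^*(v).\tag{5.3}$$

Let $s,W^*$ attain (2.1). Each $w\in\partial^lW^*$ has $\lfloor\log_Dk_w\rfloor\le\lfloor\log_Dk_v\rfloor-1$, and each $w\in\partial^hW^*$ has $k_w\le k_v$. By induction, $\Psi(W^*)$ is at most the right side of (5.3), which is at most $eKM$. Lemma 5.3 therefore gives $F(v)\le\Psi(W^\circ)\le\Psi(W^*)$, proving (5.3).

Including the factor from Lemma 2.2, the ratio is at most $2(eK)^{1/p}=O(L^{1-1/p})$, and $L=O(\log k/\log\log k)$. □

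## 6. Lower Bounds

All instances in this section have $k$ sinks and at most $2k$ vertices. Consider an algorithm with ratio $\rho$ on the class in question that makes at most $\nu$ evaluations on these instances. Put

$$\ell=\lceil\ln(8(\nu+k))\rceil,$$

and assume $2\ell\le k-1$. For polynomial $\nu$ we have $\ell=\Theta(\log k)$, with a constant depending on the polynomial, and the assumption holds for large $k$. The next lemma is the standard hidden-set argument [14].

**Lemma 6.1** *Let $C_0$ be a cost function and $C$ a random cost function, both in the class and on the same tree with the same sinks. Suppose that $\Pr(C(W)\ne C_0(W))\le2e^{-\ell}$ for every region $W$. If the minimum value is at least $b$ under $C_0$, and has expectation at most $a>0$ under $C$, then $\rho^p\ge b/(4a)$.*

**Proof.** Fix the random bits of the algorithm and run it on $C_0$. With probability at least $3/4$, the function $C$ agrees with $C_0$ on all queried sets and on the $k$ output parts. In that event the algorithm returns the same partition on $C$, and its value is at least $b$. By Markov's inequality, the minimum value under $C$ is at most $4a$ with probability at least $3/4$. The algorithm achieves its ratio with probability at least $2/3$. The three failure probabilities sum to less than $1$, so the three events can occur together. □

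For a binomial variable $\xi$ with mean $\mu$, we use the bound

$$\Pr\big(|\sqrt\xi-\sqrt\mu|\ge\sqrt\ell\big)\le2e^{-\ell}.\tag{6.1}$$

It follows from the Chernoff bounds [9], whose exponent at $x$ satisfies $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$.

For the first two classes we use the tree from the hardness proofs of [10]. Put $m=k-1$. The sink $s_0$ is adjacent to vertices $1,\dots,m$, and each $i$ is adjacent to a further sink $s_i$. Let

$$C(\{s_i\})=0,\qquad C(\{s_i,i\})=1,\qquad C(\{s_0\}\cup X)=f(X).$$

A feasible partition is determined by $X\subseteq\{1,\dots,m\}$, and its value is $f(X)^p+m-|X|$. Below, $R$ contains each of $1,\dots,m$ independently with probability $q$.

**Theorem 6.2** *For monotone costs, $\rho=\Omega((k/\ell)^{1/p})$.*

**Proof.** Take $q=2\ell/m$. Let $f_0(X)=m$ if $|X|>m/2$, and $f_0(X)=0$ otherwise. Let $f_R(X)=f_0(X)$ if $X$ meets $R$, and $f_R(X)=0$ otherwise. Both functions are monotone. They differ at a fixed $X$ with probability at most $(1-q)^{m/2}\le e^{-\ell}$.

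Under $f_0$, every value is at least $m/2$. Under $f_R$, the complement of $R$ has value $|R|$, with expectation $2\ell$. Apply Lemma 6.1. □

**Theorem 6.3** *For monotone subadditive costs, $\rho=\Omega((k/\ell)^{1/(p+2)})$.*

**Proof.** Take $q=(\ell/m)^{p/(p+2)}$ and $r=qm$, so that $r(r/\ell)^{p/2}=m$. Define

$$h_0(X)=\sqrt{q|X|/\ell},\qquad h_R(X)=\sqrt{|X\cap R|/\ell},$$

$$f_0=r^{1/p}(3+h_0),\qquad f_R=r^{1/p}\big(3+\operatorname{median}\{h_R-1,\ h_0,\ h_R+1\}\big).$$

All four functions are monotone, and $h_0,h_R,f_0$ are subadditive. Since $h_R+2\le r^{-1/p}f_R\le h_R+4$, we also have

$$f_R(X\cup Y)\le r^{1/p}\big(h_R(X)+h_R(Y)+4\big)\le f_R(X)+f_R(Y).$$

The values $f_R(X)$ and $f_0(X)$ differ only if $|h_R(X)-h_0(X)|>1$. By (6.1), this has probability at most $2e^{-\ell}$.

Under $f_0$, either $m-|X|\ge m/2$ or $f_0(X)^p\ge r(r/2\ell)^{p/2}=2^{-p/2}m$. So every value is at least $2^{-p}m$. Under $f_R$, the complement of $R$ has value at most $4^pr+|R|$, with expectation $(4^p+1)qm$. Lemma 6.1 gives $\rho^p=\Omega(1/q)$. □

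For submodular costs, we place a pair of functions of the type used in [14] at every internal node of a deep tree. The hidden saving at one level is small, but the savings multiply.

**Theorem 6.4** *For monotone submodular costs, $\rho=\Omega((\log k/\log\ell)^{1-1/p})$.*

**Proof.** Put $\alpha=6\ell^2$ and $m=\lceil\alpha^p\rceil$. Let $L$ be the largest integer with $1+m+\dots+m^L\le k$. Then $L+1\le\ell$ and $L+2>\log k/\log m$.

Take a complete $m$-ary tree of height $L$. Call its vertices *nodes*, and give its leaves height $0$. Attach a new sink $s_u$ to each node $u$. To reach exactly $k$ sinks, attach further sinks as leaves to the sink of the root node. Their only regions are singletons, to which we give cost $0$.

Let $\operatorname{ch}(u)$ be the set of child nodes of $u$. If $u$ has height $j$ and $W$ is a region containing $s_u$, define

$$C(W)=m^L[\operatorname{parent}(u)\in W]+\begin{cases}[u\in W]&(j=0),\\m^{j/p}f_u(W\cap\operatorname{ch}(u))&(j\ge1),\end{cases}$$

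where the first term is omitted for the root node. The function $C_0$ uses

$$f_u(X)=\min\{|X|,\alpha\}/\alpha.$$

For the random function $C$, put $q_j=p/(j+p)$. For each node $u$ of height $j\ge1$, let $R_u$ contain each child of $u$ with probability $q_j$, all choices being independent. Use

$$f_u(X)=\min\big\{|X\setminus R_u|+\min\{|X\cap R_u|,\,2q_j\alpha\},\ \alpha\big\}/\alpha.$$

Sums and truncations preserve monotone submodularity, so both cost functions belong to the class.

We first check that the two functions rarely differ. Fix $X\subseteq\operatorname{ch}(u)$ and a subset $X'\subseteq X$ of size $\min\{|X|,\alpha\}$. If $|X'\cap R_u|\le2q_j\alpha$, then the random $f_u$ equals $|X'|/\alpha$ at $X'$. By monotonicity it is then equal to $\min\{|X|,\alpha\}/\alpha$ at $X$. The mean of $|X'\cap R_u|$ is at most $q_j\alpha$, and

$$(\sqrt2-1)^2q_j\alpha\ge\frac{\alpha}{6(L+1)}\ge\ell.$$

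By (6.1), the two costs differ on a fixed region with probability at most $2e^{-\ell}$.

Next we show that every feasible partition has value at least $m^L$ under $C_0$. This is clear if the part of some $s_u$ contains $\operatorname{parent}(u)$, so suppose that none does. Then each node belongs to the part of its own sink or of the sink of an ancestor. In particular, the root node belongs to the part of its own sink.

We claim that if a node $u$ of height $j$ belongs to the part of $s_u$, then the sinks of $u$ and its descendant nodes contribute at least $m^j$. This holds for $j=0$. For $j\ge1$, let $X$ be the set of child nodes in the part of $s_u$. By connectivity, every other child node belongs to the part of its own sink. Since $m\ge\alpha^p$, we have $f_u(X)^p\ge|X|/m$. By induction, the contribution is at least

$$m^j\cdot\frac{|X|}m+(m-|X|)m^{j-1}=m^j.$$

The claim for the root node gives the bound.

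Finally, we construct a good partition under $C$, starting at the root node. At a node $u$, give to $s_u$ the node $u$ and all nodes in the subtrees of the children in $R_u$. The sinks of the nodes in these subtrees become singletons, of cost $0$. Continue recursively at the other children. Let $m^jx_j$ be the expected value of this construction when started at height $j$. Since $f_u(R_u)\le2q_j$,

$$x_0=1,\qquad x_j\le(2q_j)^p+(1-q_j)x_{j-1}.$$

We prove $x_j\le(2p)^p(j+p)^{1-p}$ by induction. It is clear for $j=0$. For $j\ge1$, put $y=j+p$. Bernoulli's inequality gives $1-q_j\le(1-1/y)^p$, and hence

$$x_j\le(2p)^p\big(y^{-p}+(1-1/y)^p(y-1)^{1-p}\big)=(2p)^py^{1-p}.$$

Lemma 6.1 now yields $\rho^p\ge(L+p)^{p-1}/(4(2p)^p)$. Since $L+p\ge(L+2)/2$ and $\log m=O(\log\ell)$, the theorem follows. □

Taking $\ell=\Theta(\log k)$ in Theorems 6.2–6.4 gives the lower bounds stated in Section 1. In the submodular case, the same bound holds even with $2^{(\log k)^{O(1)}}$ evaluations.

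## 7. Concluding Remarks

For every fixed $p$, we have determined the approximability of min-norm tree partitioning in the oracle model up to a constant factor for monotone costs and for monotone submodular costs. For monotone subadditive costs we have determined the exponent of $k$. A factor $(\log k)^{1/(p+2)}$ between Theorems 4.4 and 6.3 remains open. The algorithm of Theorem 4.4 is randomized and its running time has very high degree, so a deterministic or practical version would be of interest. Our lower bounds concern oracle costs, and they do not exclude better ratios for a particular explicit cost such as evacuation time.
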